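# Sharp Limits of Recursive Learning for Sparse Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Markov chains group the histories of a higher order chain into classes that share a transition distribution. The classes can be learned by recursively merging clusters according to a Bayes factor, which is known to be consistent for a given pair of clusters in a fixed model. The recursion, however, selects its clusters from the data, and the number of histories is usually large. We determine the first-order behavior of the least favorable Bayes factor when the order, the classes and the transition probabilities vary with the sequence length $n$. This gives sharp thresholds on class size and class separation for uniform consistency. Within these thresholds the recursion returns the true partition, which is also the global posterior mode. We further find the sharp class size threshold for the mode itself. For a fixed positive source on $J$ symbols, it is crossed already at order about $\log_J\log n$. Finally, we show that a criterion based on averaged counts removes the restriction on class size and recovers the partition from a sequence of minimax optimal length, up to a constant factor.

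**Keywords:** Bayes factor, clustering, posterior mode, sparse Markov chains, uniform consistency.

## 1 Introduction

A Markov chain of order $m$ on $J$ symbols has $J^m$ transition distributions, which is often too many to estimate separately. Variable length Markov chains tie these distributions together along a context tree (Rissanen, 1983; Bühlmann and Wyner, 1999). Sparse Markov chains (SMC), also called minimal Markov models, allow an arbitrary partition of the histories (García and González-López, 2010; Jääskinen et al., 2014). The price of this freedom is a very large model space.

Xiong et al. (2016) search this space by repeatedly merging neighboring clusters in a Delaunay triangulation. Their main theorem concerns the log Bayes factor for merging two given clusters. It tends to $+\infty$ if the clusters have the same transition distribution, and to $-\infty$ otherwise. They give no guarantee that the search reaches the posterior mode. García and González-López (2010) proved strong consistency of BIC, both for a single merge and for the selected partition. Majumder et al. (2026a) proved selection consistency for convex clustering tuned by BIC. To our knowledge, these consistency results all concern a fixed chain. For growing order, Majumder et al. (2026b) established a central limit theorem for additive functionals, which does not address selection of the partition.

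When the order grows, a statement about each fixed pair of clusters no longer justifies the recursion. A class has exponentially many subsets, and the recursion builds its clusters from histories whose estimation errors are similar. Here we compute the least favorable Bayes factor over all such subsets. For positive chains, uniform consistency is governed by the two inequalities

$$\Lambda<\tfrac{J-1}{2}\log n<nE,$$

where $\Lambda$ is an explicit effective class size and $E$ is an explicit measure of separation. Both constants are sharp. The same analysis gives global recovery by the recursion and a sharp class size threshold for the posterior mode. It also shows that BIC over unrestricted partitions fails at depths $m=o(\log n)$, where BIC over context trees is consistent (Csiszár and Talata, 2006). We then modify the criterion so that it works, on a natural class of chains, up to $J^m$ of order $n/\log n$, which no method can exceed.

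Several ingredients have precedents. The gain from optimally splitting a homogeneous normal sample was studied by Hartigan (1978). For equally frequent histories, our constants reduce to his $2/\pi$ and to the constant of the 27 percent rule (Kelley, 1939; Cox, 1957). Casella et al. (2014) showed that consistency in clustering can depend on the partition prior. The modified criterion compares a mixture likelihood with a maximized likelihood, as in universal inference (Wasserman et al., 2020).

Section 2 sets up the models, and Section 3 states the results. Section 4 evaluates the thresholds in examples, and Section 5 discusses their scope. The proofs of the theorems are in the Appendix.

## 2 Sparse Markov chain models of growing order

Consider a time homogeneous Markov chain of order $m\ge1$ on $\mathcal X=\{1,\dots,J\}$, with $J\ge2$. Its state $I_t$ is the word formed by the last $m$ symbols. The states lie in a set $V\subseteq\mathcal X^m$ of size $N$, and we observe $\mathbf x=(I_0,\dots,I_n)$ with $I_0$ fixed. Let $\mathbf p_{i|\cdot}$ be the distribution of the next symbol in state $i$.

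**Definition 1.** *The true partition $S^*=\{s_1,\dots,s_k\}$ of $V$ consists of the classes of states with equal $\mathbf p_{i|\cdot}$. The common vector in $s_c$ is $\theta_c$. A cluster is a nonempty subset of $V$, and it is pure if it lies in one class. Two disjoint pure clusters are concordant if they lie in the same class, and discordant otherwise.*

For a cluster $u$, let $\mathbf n_u=(n_{u|j})_j$ count the symbols emitted from its states. Put $n_u=\sum_jn_{u|j}$ and $\hat p_u=\mathbf n_u/n_u$. We fix a Dirichlet prior with parameters $\alpha q_j>0$, where $\sum_jq_j=1$. For $\mathbf y\in[0,\infty)^J$, write $y=\sum_jy_j$ and $\theta^{\mathbf y}=\prod_j\theta_j^{y_j}$, and define

$$M(\mathbf y)=\int\theta^{\mathbf y}\,\mathrm{Dir}(d\theta)=\frac{\Gamma(\alpha)}{\Gamma(y+\alpha)}\prod_{j}\frac{\Gamma(y_j+\alpha q_j)}{\Gamma(\alpha q_j)},\qquad \ell(\mathbf y)=\max_\theta\log\theta^{\mathbf y}.\tag{1}$$

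As in Xiong et al. (2016), the prior on partitions is uniform, so that $p(S|\mathbf x)\propto\prod_{u\in S}M(\mathbf n_u)$. The Bayes factor for merging $u$ and $v$ is

$$BF_{uv}=\frac{M(\mathbf n_u+\mathbf n_v)}{M(\mathbf n_u)M(\mathbf n_v)}.\tag{2}$$

Stirling's formula gives, uniformly in $\mathbf y$,

$$\log M(\mathbf y)=\ell(\mathbf y)-(\alpha-\tfrac12)\log(y+1)+\sum_j(\alpha q_j-\tfrac12)\log(y_j+1)+O(1).\tag{3}$$

Hence there is a constant $K\ge1$, depending only on the prior, such that

$$\ell(\mathbf y)-K\log(y+2)\le\log M(\mathbf y)\le\ell(\mathbf y).\tag{4}$$

Let $D$ denote Kullback–Leibler divergence and $\|\cdot\|$ the Euclidean norm. The log-likelihood lost by pooling two samples is

$$g(a,p;a',p')=\min_\theta\{aD(p\|\theta)+a'D(p'\|\theta)\}=\ell(ap)+\ell(a'p')-\ell(ap+a'p').\tag{5}$$

The minimum is attained at the weighted mean of $p$ and $p'$, and $g$ is nondecreasing in $a$ and $a'$. Pinsker's inequality implies $D(p\|p')\ge\|p-p'\|^2$, and therefore $g\ge\frac{aa'}{a+a'}\|p-p'\|^2$.

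If the chain is irreducible on $V$, let $\pi$ be its stationary distribution, $\pi_u=\sum_{i\in u}\pi_i$, and

$$T=\max_{i,z\in V}\mathbb E_i\tau_z,\qquad\tau_z=\min\{t\ge1:I_t=z\}.$$

Since $\pi_i=1/\mathbb E_i\tau_i$, we have $\pi_i\ge1/T$ and $N\le T$.

**Definition 2.** *A sequence of irreducible chains on $\mathcal X$, indexed by $n$, is regular if $T=n^{o(1)}$ and all nonzero transition probabilities are at least a fixed $\varepsilon>0$.*

The order, the partition and the vectors $\theta_c$ may all depend on $n$. Zero transition probabilities are allowed, and different $\theta_c$ may approach each other.

**Example 1.** Every fixed irreducible chain is regular. So is every sequence with $m=o(\log n)$ and all transition probabilities at least $\varepsilon$. Indeed, each block of $m$ steps spells a given word with conditional probability at least $\varepsilon^m$, so $T\le m\varepsilon^{-m}$.

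**Example 2.** Let $X_t=X_{t-m}+\xi_t \pmod J$. Here the $\xi_t$ are independent, with a fixed positive distribution whose $J$ cyclic shifts are distinct. There are $J$ classes, each of size $J^{m-1}$. The state chain is doubly stochastic, so $\pi$ is uniform.

## 3 Learning SMC models by recursive merging

We first define the quantities that determine the thresholds. Let $d_c+1$ be the size of the support of $\theta_c$, and let $\underline\pi_c=\min_{i\in s_c}\pi_i$. Put

$$\gamma_c=\frac{d_c}2+\sum_{j:\,\theta_{cj}=0}\alpha q_j,\qquad E_{cc'}=g(\underline\pi_c,\theta_c;\underline\pi_{c'},\theta_{c'}).\tag{6}$$

The coefficient $\gamma_c$ takes finitely many values, all positive. It equals $(J-1)/2$ when $\theta_c$ has full support.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. For $i\in s_c$ put $w_i=\pi_i/\pi_{s_c}$, and for real $t$ put

$$A_c(t)=\sum_{i\in s_c}\sqrt{w_i}\,\varphi(t\sqrt{w_i}),\qquad W_c(t)=\sum_{i\in s_c}w_i\,\bar\Phi(t\sqrt{w_i}).\tag{7}$$

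The two effective sizes of the class are

$$\Lambda_c=\sup_t\frac{A_c(t)^2}{W_c(t)},\qquad\Lambda_c^*=\sup_t\frac{A_c(t)^2}{2W_c(t)\{1-W_c(t)\}}.\tag{8}$$

If $d_c=0$, we set both to zero. Since $A_c$ is even and $W_c(-t)=1-W_c(t)$, the suprema may be restricted to $t\ge0$, where $W_c\le1/2$. Thus $\Lambda_c/2\le\Lambda_c^*\le\Lambda_c$. Section 4 shows that equal weights give $\Lambda_c\approx0.405|s_c|$ and $\Lambda_c^*\approx0.318|s_c|$.

**Theorem 1.** *Consider a regular sequence of chains. Uniformly over the classes with $|s_c|\ge2$,*

$$\min_{\substack{u,v\subseteq s_c\\u\cap v=\emptyset}}\log BF_{uv}=\gamma_c\log n-\Lambda_c+o_P(\log n+\Lambda_c).\tag{9}$$

*Uniformly over $c\ne c'$,*

$$\max_{u\subseteq s_c,\ v\subseteq s_{c'}}\log BF_{uv}=\gamma_c\log n-nE_{cc'}+o_P(\log n+nE_{cc'}).\tag{10}$$

*Proof.* See Appendix A.3. □

Uniformity means that the largest ratio of a remainder to its argument tends to zero in probability. If $\gamma_c\ne\gamma_{c'}$, then $nE_{cc'}/\log n\to\infty$, so the asymmetry in (10) is immaterial.

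Suppose that, for a fixed $\eta>0$ and all large $n$,

$$nE_{cc'}\ge(1+\eta)\gamma_c\log n\quad\text{for all }c\ne c',\tag{11}$$

$$\Lambda_c\le(1-\eta)\gamma_c\log n\quad\text{for all }c.\tag{12}$$

Then, in probability, $\log BF_{uv}\to+\infty$ uniformly over concordant pairs and $\log BF_{uv}\to-\infty$ uniformly over discordant pairs. The pairs may therefore be selected from the data in any way. A fixed irreducible chain satisfies both conditions, which recovers Theorem 1 of Xiong et al. (2016) as a limit in probability.

Neither constant can be improved. If some $\Lambda_c\ge(1+\eta)\gamma_c\log n$, a concordant pair has $\log BF_{uv}\to-\infty$. If some $nE_{cc'}\le(1-\eta)\gamma_c\log n$, a discordant pair has $\log BF_{uv}\to+\infty$.

We now turn to the recursion of Xiong et al. (2016), stated for a general score and graph.

> **Algorithm 1:** Recursive merging.
>
> 1. Represent state $i$ by the first $J-1$ coordinates of the posterior mean $(\mathbf n_i+\alpha q)/(n_i+\alpha)$.
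> 2. Form a graph on $V$ that contains a Euclidean minimum spanning tree of these points.
> 3. Start from singleton clusters. Call two clusters adjacent if an edge of the graph joins them.
> 4. While some adjacent pair has a positive score, merge an adjacent pair with the largest score.

The original algorithm uses the score $\log BF_{uv}$ and the Delaunay graph. This graph contains a minimum spanning tree, provided that states with coinciding points are joined to each other.

**Theorem 2.** *Consider a regular sequence of chains satisfying (11).*

*(a) Under (12), with probability tending to one, Algorithm 1 with the score $\log BF_{uv}$ returns $S^*$, and $S^*$ is the unique posterior mode.*

*(b) If $\Lambda_c^*\le(1-\eta)\gamma_c\log n$ for all $c$, then $S^*$ is the unique posterior mode with probability tending to one.*

*(c) If $\Lambda_c^*\ge(1+\eta)\gamma_c\log n$ for some $c$, then $\max_Sp(S|\mathbf x)/p(S^*|\mathbf x)\to\infty$ in probability.*

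*Proof.* See Appendix A.4. □

Both theorems also hold for BIC, with the same proofs. One replaces $\log M(\mathbf n_u)$ by $\ell(\mathbf n_u)-\frac{J-1}2\log n$ and each $\gamma_c$ by $(J-1)/2$.

Adding a constant to the score does not in general remove the restriction on class size. For positive chains with $\max_c\Lambda_c\ge\log n+(1+\eta)n\min E_{cc'}$, Theorem 1 shows that some concordant pair scores below some discordant pair. We instead average the counts within a cluster. Put $\bar{\mathbf n}_u=\mathbf n_u/|u|$, choose $\delta\in(0,1)$, and define

$$B_{uv}=\ell(\bar{\mathbf n}_u+\bar{\mathbf n}_v)-\log M(\bar{\mathbf n}_u)-\log M(\bar{\mathbf n}_v)+3\log(N/\delta).\tag{13}$$

Like (2), this score is computed from the two clusters alone in $O(J)$ operations. The next result requires neither regularity nor irreducibility.

**Theorem 3.** *Let $b=\log(N/\delta)+K\log(n+2)$ and $\nu_{cc'}=\min_{i\in s_c\cup s_{c'}}n_i$. For any chain, the following hold simultaneously for all $n$ with probability at least $1-\delta$.*

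*(a) Every concordant pair has $B_{uv}\ge\log(N/\delta)$.*

*(b) Every pair $u\subseteq s_c$, $v\subseteq s_{c'}$ with $c\ne c'$ has $B_{uv}\le5b-\frac14\nu_{cc'}\|\theta_c-\theta_{c'}\|^2$.*

*(c) Algorithm 1 with the score $B_{uv}$ returns $S^*$ whenever $\nu_{cc'}\|\theta_c-\theta_{c'}\|^2\ge C_1b$ for all $c\ne c'$. The constant $C_1$ depends only on $J$ and the prior.*

**Theorem 4.** *(a) Suppose that the chain is irreducible and that $\|\theta_c-\theta_{c'}\|\ge\Delta$ for all $c\ne c'$, where $0<\Delta\le1$. There is a constant $C_2$, depending only on $J$ and the prior, such that Algorithm 1 with the score $B_{uv}$ returns $S^*$ with probability at least $1-2\delta$ whenever*

$$n\ge C_2\frac{T}{\Delta^2}\log\frac{2T}{\delta\Delta}.$$

*(b) Let $N=J^m\ge3$ and $0<\Delta\le1/(2J)$. For every estimator there is a positive chain on $\mathcal X^m$, with two classes at distance $\Delta$ and with $T\le8N$, for which the probability of returning $S^*$ is at most $(2Jn\Delta^2/N+3)/\log N$.*

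*Proof of Theorems 3 and 4.* See Appendix A.5. □

Consider the chains on $\mathcal X^m$ with $T\le8N$ and separation at least $\Delta$, where $1/N\le\Delta\le1/(2J)$. As $N\to\infty$, a length of order $N\log N/\Delta^2$ is thus necessary and sufficient for recovery with a fixed confidence. For fixed $\Delta$, the modified recursion handles orders up to $\log_Jn-\log_J\log n-O(1)$.

## 4 Explicit thresholds

Let $\kappa=\sup_z\varphi(z)^2/\bar\Phi(z)\approx0.4049$. The supremum is attained near $z=0.612$, where $\bar\Phi(z)\approx0.27$.

**Proposition 1.** *If $d_c\ge1$, then for a universal constant $c_0>0$,*

$$\frac{c_0|s_c|}{\log(2T)}\le\Lambda_c\le\kappa|s_c|.\tag{14}$$

*If the weights in $s_c$ are also equal, then $\Lambda_c=\kappa|s_c|$ and $\Lambda_c^*=|s_c|/\pi$, where $\pi=3.14\ldots$*

*Proof.* Write $z_i=t\sqrt{w_i}$. By the Cauchy–Schwarz inequality, $A_c^2\le W_c\sum_i\varphi(z_i)^2/\bar\Phi(z_i)$, which gives the upper bound. For $t>0$,

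$$A_c^2/W_c\ge4tA_c-4t^2W_c=4\sum_iz_i\{\varphi(z_i)-z_i\bar\Phi(z_i)\},$$

and all the terms are positive. Since $1/T\le w_i\le1$, some $t$ places at least $|s_c|/(1+\log_4T)$ of the $z_i$ in $[1,2]$. This gives the lower bound.

With equal weights, $A_c=|s_c|^{1/2}\varphi(z)$ and $W_c=\bar\Phi(z)$, so $\Lambda_c=\kappa|s_c|$. For independent standard normal $Y_1,Y_2$,

$$4\bar\Phi(z)\{1-\bar\Phi(z)\}=P(\max(Y_1^2,Y_2^2)>z^2)\ge P(Y_1^2+Y_2^2>2z^2)=2\pi\varphi(z)^2,$$

with equality at $z=0$. This gives $\Lambda_c^*$. □

In Example 2 with $m=o(\log n)$, the critical class size for uniform consistency of the Bayes factor is therefore $(J-1)\log n/(2\kappa)\approx1.235(J-1)\log n$. For the posterior mode it is $\frac\pi2(J-1)\log n$. Table 1 evaluates these expressions for the DNA alphabet.

| $n$ | Bayes factor | Posterior mode |
|---|---|---|
| $10^4$ | 34 | 43 |
| $10^5$ | 43 | 54 |
| $10^6$ | 51 | 65 |

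Table 1: First-order critical class sizes for $J=4$, positive transition probabilities and equal weights.

Large classes arise whenever the working order exceeds the order of the source.

**Corollary 1.** *Let a fixed chain of order $m_0$ with positive transition probabilities be fitted with order $m$, where $m_0\le m=o(\log n)$. The following hold with probability tending to one.*

*(a) If $m\le\log_J\log n$, both the original recursion and the posterior mode give $S^*$.*

*(b) If $m\ge(1+\eta)\log_J\log n$ for a fixed $\eta>0$, neither the posterior mode nor the BIC partition is $S^*$.*

*(c) In the whole range, the recursion with the score (13) and $\delta=1/n$ returns $S^*$.*

*Proof.* The sequence is regular, with $\log(2T)=O(m)$. The vectors $\theta_c$ are fixed, so $nE_{cc'}\ge n^{1-o(1)}$ and (11) holds. Also $J^{m-m_0}\le|s_c|\le J^m$. In case (a), (14) gives $\Lambda_c\le\kappa\log n$, and $\kappa<1/2\le\gamma_c$. In case (b), it gives $\Lambda_c^*/\log n\to\infty$. Apply Theorem 2 in these two cases, and Theorem 4(a) for (c). □

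## 5 Discussion

The Bayes factor charges about $\gamma_c\log n$ for an additional cluster, whatever the size of the class being divided. The likelihood gained by a favorable division grows almost linearly with that size. Theorems 1 and 2 locate the points where the gain overtakes the charge. Beyond the threshold for the mode, better optimization of the posterior cannot help, because the mode itself is wrong.

Xiong et al. (2016, Table 1) report that the adjusted Rand index falls from 0.96 to 0.65 and 0.33 as the working order rises from 5 to 6 and 7. The corresponding mean class sizes are about 10, 41 and 164. This agrees qualitatively with our thresholds, although first-order asymptotics are only a rough guide at that sample size.

The proofs use the Delaunay graph only through a minimum spanning tree. Such a tree can be computed in $O(JN^2)$ operations, so the guarantees extend to alphabets too large for triangulation.

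Some questions remain open. Our negative results concern the criterion and the mode, and do not locate the point at which the particular greedy path of the original algorithm fails. Theorems 1 and 2 are limits in probability at a given working order, and do not describe the critical windows. Theorem 4 identifies the optimal length only up to a constant factor.

## Appendix: Proofs

In A.1–A.4 the sequence of chains is regular. Put $\lambda=\{\log(2T)\log n\}^{1/2}$, so that $\log(2T)=o(\lambda)$ and $\lambda=o(\log n)$. All $O$ and $o$ terms are uniform over classes and clusters.

For vectors supported on the support of $\theta_c$, write $\|z\|_c^2=\sum_jz_j^2/\theta_{cj}$. Then $\|z\|\le\|z\|_c\le\varepsilon^{-1/2}\|z\|$. Suppose that $p$ and $p'$ have the support of $\theta_c$ and lie within distance $\sigma\le\varepsilon/4$ of it. Taylor expansion gives

$$D(p\|p')=\tfrac12\|p-p'\|_c^2\{1+O(\sigma)\},\qquad g(a,p;a',p')=\frac{aa'\|p-p'\|_c^2}{2(a+a')}\{1+O(\sigma)\}.\tag{15}$$

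### A.1 Gaussian approximation

Let $\mathcal H_c$ be the $d_c$-dimensional space of vectors that are supported on the support of $\theta_c$ and orthogonal to $(\sqrt{\theta_{cj}})_j$. Given vectors $Z_i\in\mathcal H_c$ for $i\in s_c$, and $u\subseteq s_c$, write

$$w_u=\sum_{i\in u}w_i,\qquad Z_u=w_u^{-1/2}\sum_{i\in u}\sqrt{w_i}\,Z_i,\qquad Z_\emptyset=0.$$

Also put $\rho_c=2\{\lambda/(n\underline\pi_c)\}^{1/2}=n^{-1/2+o(1)}$.

**Lemma 1.** *The chain can be coupled with independent standard Gaussian vectors $Z_i\in\mathcal H_c$, $i\in s_c$, $c\le k$, so that the following hold with probability tending to one.*

*(a) For every cluster $u\subseteq s_c$, we have $n_u=n\pi_u\{1+O(n^{-2/5})\}$ and $\|\hat p_u-\theta_c\|\le\rho_c$.*

*(b) For every cluster $u$ whose states all have transition vectors with the support of $\theta_c$,*

$$\log M(\mathbf n_u)=\ell(\mathbf n_u)-\gamma_c\log n+O(\lambda).$$

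*(c) For every cluster $u\subseteq s_c$,*

$$\log M(\mathbf n_u)=\log\theta_c^{\mathbf n_u}+\tfrac12\|Z_u\|^2-\gamma_c\log n+O(\lambda).$$

*Proof.* Fix $i\in s_c$. Let $h(z)=\mathbb E_z\tau_i$ for $z\ne i$ and $h(i)=0$, and let $P$ be the transition operator of the state chain. Then $0\le h\le T$ and $Ph-h=\mathbf 1_{\{i\}}/\pi_i-1$. Summing along the path gives

$$n_i/\pi_i-n=h(I_n)-h(I_0)-\sum_{t<n}\{h(I_{t+1})-Ph(I_t)\}.\tag{16}$$

The summands are martingale differences bounded by $T$. By Chebyshev's inequality, $|n_i-n\pi_i|\le\pi_in^{3/5}$ except with probability $O(T^2n^{-1/5})$.

Following Billingsley (1961), generate the chain from independent lists, one for each state. The list of $i$ consists of independent symbols $Y_{i1},Y_{i2},\dots$ with law $\theta_c$, read at successive visits to $i$. Let $\Sigma_i(r)$ be the sum over $l\le r$ of the vectors

$$\big((\mathbf 1\{Y_{il}=j\}-\theta_{cj})/\sqrt{\theta_{cj}}\big)_{j:\,\theta_{cj}>0}.$$

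These vectors are centered and uniformly bounded, and their covariance is the projection onto $\mathcal H_c$.

We use Yurinskii's coupling (Pollard, 2002, Chapter 10) in the following form. For any $a>0$, a sum of $\nu$ independent, centered, uniformly bounded vectors in fixed dimension can be coupled with a centered Gaussian vector of the same covariance. Their distance exceeds $3a$ with probability $O(\chi(1+|\log\chi|))$, where $\chi=\nu a^{-3}$.

Apply this separately to each list, with $\nu=\lceil n\pi_i\rceil$ and $a=\sqrt\nu\,n^{-1/10}$. We obtain independent $Z_i$ such that $\|\Sigma_i(\nu)-\sqrt\nu Z_i\|\le3a$ except with probability $n^{-1/5+o(1)}$. By Kolmogorov's maximal inequality, $\|\Sigma_i(r)-\Sigma_i(\nu)\|\le a$ for all $|r-\nu|\le\pi_in^{3/5}+1$, except with probability $O(n^{-1/5})$. Finally, $P(\|Z_i\|^2>\lambda)=O(e^{-\lambda/4})$.

Since $N\le T$, a union bound shows that, with probability tending to one, all states satisfy the bound on $n_i$ together with

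$$\Sigma_i(n_i)=\sqrt{n\pi_i}\,\{Z_i+O(n^{-1/10})\},\qquad\|Z_i\|^2\le\lambda.\tag{17}$$

This gives (a) for singletons. The general case follows by summation and convexity. In (b), the entries of $\hat p_u$ are at least $\varepsilon/2$ on the common support and vanish elsewhere, and $\log n_u=\log n+O(\log 2T)$. So (b) follows from (3).

Summing (17) over $u\subseteq s_c$ gives

$$n_u\|\hat p_u-\theta_c\|_c=\sqrt{n\pi_u}\,\{\|Z_u\|+O(N^{1/2}n^{-1/10})\},\qquad\|Z_u\|^2\le N\lambda=n^{o(1)}.$$

By (a) and (15), $\ell(\mathbf n_u)-\log\theta_c^{\mathbf n_u}=n_uD(\hat p_u\|\theta_c)=\frac12\|Z_u\|^2+o(1)$. Together with (b), this proves (c). □

### A.2 The most favorable splits

For disjoint $u,v\subseteq s_c$, put $Q(u,v)=\frac12(\|Z_u\|^2+\|Z_v\|^2-\|Z_{u\cup v}\|^2)$. This vanishes if either set is empty. Otherwise,

$$2Q(u,v)=\frac{\|\sqrt{w_v}\,Z_u-\sqrt{w_u}\,Z_v\|^2}{w_u+w_v}.\tag{18}$$

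**Lemma 2.** *Fix $\zeta>0$ and put $R_c=\zeta(\Lambda_c+\log n)$. With probability tending to one, every class with $|s_c|\ge2$ satisfies:*

*(a) $\frac12\|Z_u\|^2\le\min\{\Lambda_c/2,\ (1-w_u)\Lambda_c^*\}+R_c$ for all clusters $u\subseteq s_c$;*

*(b) $\max_{u,v}Q(u,v)\ge\Lambda_c-R_c$ and $\max_uQ(u,s_c\setminus u)\ge\Lambda_c^*-R_c$, where both arguments of $Q$ are nonempty.*

*Proof.* The case $d_c=0$ is trivial, so assume $d_c\ge1$ and drop the index $c$. For a unit vector $e\in\mathcal H$, write $z_i=\langle e,Z_i\rangle$. We use two standard facts about a 1-Lipschitz function $f$ of a standard Gaussian vector (Boucheron et al., 2013):

$$\operatorname{Var}f\le1,\qquad P(|f-\mathbb Ef|>\sqrt{2\lambda})\le2e^{-\lambda}.\tag{19}$$

The tail bound will be applied $O(T\log2T)=o(e^\lambda)$ times over all classes, so the total failure probability tends to zero.

(a) Let $\beta(w)=\min\{\Lambda/2,(1-w)\Lambda^*\}$, which is nonincreasing. By (8), $A(t)^2\le2W(t)\beta(W(t))$ for all $t$.

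Fix a small $\sigma>0$. Choose a finite set of unit vectors $e$, of size depending only on $\sigma$ and $J$, such that $\|z\|\le(1+\sigma)\max_e\langle e,z\rangle$ on $\mathcal H$. Since $w_u\ge1/T$, the clusters are covered by $O(\log2T)$ nonempty families of the form $\mathcal U=\{u:\omega\le w_u\le(1+\sigma)\omega\}$. For one family and one direction, let

$$F=\max_{u\in\mathcal U}\sum_{i\in u}\sqrt{w_i}\,z_i,$$

and let $\hat u$ attain the maximum.

If $\mathbb Ew_{\hat u}=1$, then $\hat u=s$ almost surely and $\mathbb EF=0$. Otherwise, choose $t$ with $W(t)=\mathbb Ew_{\hat u}$, which is possible because $W$ decreases continuously from 1 to 0. We have

$$F\le tw_{\hat u}+\sum_{i\in s}(\sqrt{w_i}\,z_i-tw_i)_+,$$

and the last sum has expectation $A(t)-tW(t)$. Hence $\mathbb EF\le A(t)$, with $\omega\le W(t)\le(1+\sigma)\omega$. In both cases $\mathbb EF\le\{2(1+\sigma)\omega\beta(\omega)\}^{1/2}$.

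The function $F$ is $\{(1+\sigma)\omega\}^{1/2}$-Lipschitz, and $\beta(\omega)\le\beta(w_u)+\sigma\Lambda$ for $u\in\mathcal U$. Applying (19) to every family and direction gives, for all $u$,

$$\tfrac12\|Z_u\|^2\le(1+\sigma)^3\Big(\sqrt{\beta(w_u)+\sigma\Lambda}+\sqrt\lambda\Big)^2.$$

Since $\lambda=o(\log n)$, this proves (a) when $\sigma$ is small enough in terms of $\zeta$.

(b) Fix $e$ and $t\ge0$, and take

$$u=\{i:z_i>t\sqrt{w_i}\},\qquad v=\{i:z_i<-t\sqrt{w_i}\}.$$

For any random set $U\subseteq s$, the Cauchy–Schwarz inequality gives $(\mathbb E\sum_{i\in U}\sqrt{w_i}z_i)^2\le\mathbb Ew_U\,\mathbb E\|Z_U\|^2$. Therefore

$$\mathbb E\|Z_u\|^2=\mathbb E\|Z_v\|^2\ge\frac{A(t)^2}{W(t)},\qquad\mathbb E\|Z_{s\setminus u}\|^2\ge\frac{A(t)^2}{1-W(t)}.$$

The set $u\cup v$ is unchanged when any one $Z_i$ is replaced by $-Z_i$. The cross terms in $\mathbb E\|Z_{u\cup v}\|^2$ thus vanish, and

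$$\mathbb E\|Z_{u\cup v}\|^2\le\mathbb E\max_i\|Z_i\|^2=O(\log2T).$$

Also $\mathbb E\|Z_s\|^2=d$. Taking suprema over $t$, the two maxima in (b) have expectations at least $\Lambda-O(\lambda)$ and $\Lambda^*-O(\lambda)$, respectively. Empty arguments cause no difficulty, since they give $Q=0$ and all other values are nonnegative.

By (18), $f=(2\max Q)^{1/2}$ is 1-Lipschitz for either maximum. By (19), $(\mathbb Ef)^2\ge\mathbb Ef^2-1$, and $f\ge\mathbb Ef-\sqrt{2\lambda}$ outside the exceptional event. Hence $f\ge\sqrt{2\Lambda}-O(\sqrt\lambda)$ for the first maximum and $f\ge\sqrt{2\Lambda^*}-O(\sqrt\lambda)$ for the second. This proves (b). □

### A.3 Proof of Theorem 1

Work on the events of Lemmas 1 and 2. For concordant $u,v\subseteq s_c$, Lemma 1(c) gives

$$\log BF_{uv}=\gamma_c\log n-Q(u,v)+O(\lambda).\tag{20}$$

By Lemma 2, $\Lambda_c-R_c\le\max Q\le\Lambda_c+2R_c$. Since $\zeta$ is arbitrary, (9) follows.

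Now let $u\subseteq s_c$ and $v\subseteq s_{c'}$ with $c\ne c'$, and put $G_{uv}=g(n_u,\hat p_u;n_v,\hat p_v)$. Call the two classes *close* if $\|\theta_c-\theta_{c'}\|\le n^{-1/10}$.

Suppose first that they are not close. Then $nE_{cc'}\ge n^{4/5}/(2T)$. By Lemma 1(a), $\mathbf n_u=n\pi_u\theta_c+O(n^{3/5})$, and likewise for $v$. Since $\ell(\mathbf y)=\sum_jy_j\log y_j-y\log y$, equations (4) and (5) give

$$\log BF_{uv}=-n\,g(\pi_u,\theta_c;\pi_v,\theta_{c'})+O(n^{3/5}\log n).$$

By monotonicity of $g$, the leading term has maximum $-nE_{cc'}$. Both the error and $\gamma_c\log n$ are $o(nE_{cc'})$, so (10) holds.

Suppose next that the classes are close. For large $n$, the vectors $\theta_c$ and $\theta_{c'}$ then have the same support, and Lemma 1(b) gives

$$\log BF_{uv}=\gamma_c\log n-G_{uv}+O(\lambda).$$

Put $H=n\underline\pi_c\underline\pi_{c'}/(\underline\pi_c+\underline\pi_{c'})$. By (15) and the definition of $\rho_c$,

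$$nE_{cc'}=\{1+o(1)\}\tfrac H2\|\theta_c-\theta_{c'}\|_c^2,\qquad\sqrt H(\rho_c+\rho_{c'})\le4\sqrt\lambda.\tag{21}$$

Moreover, $n_un_v/(n_u+n_v)\ge\{1-o(1)\}H$, with asymptotic equality when $u$ and $v$ are the least probable singletons of their classes. Applying (15) to $G_{uv}$, and then Lemma 1(a) and the triangle inequality, gives

$$\min_{u,v}\sqrt{G_{uv}}=\{1+o(1)\}\sqrt{nE_{cc'}}+O(\sqrt\lambda).\tag{22}$$

Squaring proves (10). □

### A.4 Proof of Theorem 2

**Lemma 3.** *Suppose that the score is positive on concordant pairs and negative on discordant pairs. Suppose also that the points of each class have a diameter smaller than their distance to the remaining points. Then Algorithm 1 returns $S^*$.*

*Proof.* Consider the path in the minimum spanning tree between two states of one class. If it left the class, an outgoing edge could be exchanged for the shorter edge joining the two states, contradicting minimality. So each class is connected in the graph.

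By induction, every merge joins a concordant pair, and all clusters remain pure. As long as a class contains two or more clusters, two of them are adjacent and have a positive score. The algorithm therefore stops exactly at $S^*$. □

*Part (a).* Theorem 1 gives the required signs. Under (11), we have $\rho_c+\rho_{c'}=o(\|\theta_c-\theta_{c'}\|)$. This follows from (21) for close classes and is immediate for the others.

For $i\in s_c$, the posterior mean is within $2\alpha/n_i=o(\rho_c)$ of $\hat p_i$, and hence within $2\rho_c$ of $\theta_c$. Dropping the last coordinate multiplies distances by a factor in $[J^{-1/2},1]$. So Lemma 3 applies. The claim about the mode follows from (b), because $\Lambda_c^*\le\Lambda_c$.

*Part (b).* We first show that dividing an impure cluster along the true classes increases the posterior probability. Let $u$ meet $r\ge2$ classes, in the sets $u_1,\dots,u_r$, and put

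$$G=\sum_l\ell(\mathbf n_{u_l})-\ell(\mathbf n_u)=\sum_ln_{u_l}D(\hat p_{u_l}\|\hat p_u).$$

If $G>NK\log(n+2)$, the claim follows from (4). Otherwise, Pinsker's inequality gives $\|\hat p_{u_l}-\hat p_u\|\le n^{-1/2+o(1)}$ for all $l$. The $r$ classes are then mutually close, and share a support and a coefficient $\gamma_c$. By (15) and the pairwise formula for a weighted variance,

$$G=\{1+o(1)\}\sum_{l<l'}\frac{n_{u_l}n_{u_{l'}}}{2n_u}\|\hat p_{u_l}-\hat p_{u_{l'}}\|_c^2=\{1+o(1)\}\sum_{l<l'}\frac{n_{u_l}+n_{u_{l'}}}{n_u}\,G_{u_lu_{l'}}.$$

The last weights sum to $r-1$. By (11) and (22), $G\ge(r-1)\{1+\eta-o(1)\}\gamma_c\log n$. Lemma 1(b) now gives

$$\sum_l\log M(\mathbf n_{u_l})-\log M(\mathbf n_u)=G-(r-1)\gamma_c\log n+O(r\lambda)>0.$$

Thus every posterior mode consists of pure clusters.

Next let $u_1,\dots,u_r$, with $r\ge2$, partition a class $s_c$. Since $\sum_l(1-w_{u_l})=r-1$, Lemmas 1(c) and 2(a) give

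$$\sum_l\log M(\mathbf n_{u_l})-\log M(\mathbf n_{s_c})\le(r-1)(\Lambda_c^*-\gamma_c\log n)+r\{R_c+O(\lambda)\}.$$

Here $r\le2(r-1)$ and $\Lambda_c\le2\Lambda_c^*=O(\log n)$. For small enough $\zeta$, the right side is negative for all large $n$, uniformly in $c$ and $r$. So no mode divides a class, which proves (b).

*Part (c).* By (20) and Lemma 2(b), some split of $s_c$ into two clusters increases the log posterior probability by at least

$$\Lambda_c^*-\zeta(2\Lambda_c^*+\log n)-\gamma_c\log n-O(\lambda).$$

This tends to infinity for small enough $\zeta$. □

### A.5 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* For $i\in s_c$, consider $M(\mathbf n_i)/\theta_c^{\mathbf n_i}$ as a process in $n$. It starts at one and changes only at transitions out of $i$. When symbol $j$ is emitted from $i$, it is multiplied by $(n_{i|j}+\alpha q_j)/\{(n_i+\alpha)\theta_{cj}\}$, which has conditional mean at most one. It is therefore a nonnegative supermartingale.

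By Ville's maximal inequality and a union bound, with probability at least $1-\delta$ none of these $N$ processes ever exceeds $N/\delta$. The function $\log M$ is convex by Hölder's inequality. On this event, every cluster $u\subseteq s_c$ thus satisfies

$$\log M(\bar{\mathbf n}_u)\le\frac1{|u|}\sum_{i\in u}\log M(\mathbf n_i)\le\log\theta_c^{\bar{\mathbf n}_u}+\log(N/\delta).\tag{23}$$

Since $\ell(\bar{\mathbf n}_u+\bar{\mathbf n}_v)\ge\log\theta_c^{\bar{\mathbf n}_u+\bar{\mathbf n}_v}$, part (a) follows.

For (b), write $\nu=\nu_{cc'}$ and $\bar G=\ell(\bar{\mathbf n}_u)+\ell(\bar{\mathbf n}_v)-\ell(\bar{\mathbf n}_u+\bar{\mathbf n}_v)\ge0$. By (4), $B_{uv}\le3b-\bar G$, which settles the case $\nu=0$. If $\nu>0$, then (4) and (23) give $(n_u/|u|)D(\hat p_u\|\theta_c)\le b$. Hence $\|\hat p_u-\theta_c\|^2\le b/\nu$, and likewise for $v$. It follows that

$$\bar G\ge\tfrac\nu2\|\hat p_u-\hat p_v\|^2\ge\tfrac\nu4\|\theta_c-\theta_{c'}\|^2-2b,$$

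which proves (b).

For (c), the same bound applied to singletons places the posterior mean of $i\in s_c$ within $\sqrt{b/n_i}+2\alpha/n_i=O(\sqrt{b/n_i})$ of $\theta_c$. For large enough $C_1$, both hypotheses of Lemma 3 hold. □

*Proof of Theorem 4(a).* By Markov's inequality, each block of $\lceil2T\rceil$ steps visits $i$ with conditional probability at least $1/2$. For large $C_2$ there are at least $n/(4T)$ such blocks. Comparison with a binomial variable and Hoeffding's inequality give $\min_in_i\ge n/(16T)$, except with probability $Ne^{-n/(32T)}\le\delta$. For large $C_2$, the assumed bound on $n$ also implies $n\Delta^2/(16T)\ge C_1b$. Now apply Theorem 3(c). □

*Proof of Theorem 4(b).* Let $P^{(0)}$ be the law under which the symbols are independent and uniform. Choose a probability vector $\theta$ at distance $\Delta$ from the uniform vector. Its entries lie in $[1/(2J),3/(2J)]$. For $i\in\mathcal X^m$, let $P^{(i)}$ use $\theta$ in state $i$ and the uniform vector elsewhere. All these laws have the same initial state. Since $N\ge3$, the $N$ true partitions are distinct.

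We first bound $T$. Under $P^{(0)}$, mean return times equal $N$, and mean hitting times are at most $J+\dots+J^m\le2N$. The latter bound follows by restarting the target word after each wrong symbol.

The law of an excursion from $i$ under $P^{(i)}$ has density in $[1/2,3/2]$ with respect to its law under $P^{(0)}$. So the mean return time to $i$ lies in $[N/2,3N/2]$, and $\pi_i\le2/N$. For $z\ne i$, the renewal identity

$$\mathbb E_i\tau_z=\frac{\mathbb E_i\min(\tau_z,\tau_i)}{P_i(\tau_z<\tau_i)}$$

then shows that $\mathbb E_i\tau_z\le3\cdot2N$ under $P^{(i)}$. From any other state, the chain behaves as under $P^{(0)}$ until it reaches $i$. Therefore $T\le2N+6N$.

Taking expectations in (16) gives $\mathbb En_i\le\pi_i(n+T)\le2n/N+16$ under $P^{(i)}$. The divergence of $\theta$ from the uniform vector is at most their chi-square distance $J\Delta^2$. By the chain rule,

$$D(P^{(i)}\|P^{(0)})\le(2n/N+16)J\Delta^2\le2Jn\Delta^2/N+2.$$

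Fano's inequality bounds the average probability of identifying $i$ by $\{\max_iD(P^{(i)}\|P^{(0)})+\log2\}/\log N$. This proves the claim. □
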